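# The Pass Complexity of Large-Scale Max-Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online solvers for max-norm regularization use memory independent of the sample size, but their guarantees concern stationary points of a limiting loss. We determine how closely any method with such memory can approach the optimum of the convex program itself. When $p$-dimensional samples are read $q$ times in a fixed order, the best approximation ratio for max-norm regularized matrix decomposition is
$$\Theta\Big(1+\frac{\log p}{q}\Big).$$
Our algorithm attains this ratio on arbitrary data, with memory polynomial in $p$ and independent of the sample size. The matching lower bound holds against randomized algorithms with $2^{p^{0.99}}$ bits of memory and unlimited computation. We also reach the global optimum within a factor $1+\epsilon$ in $O(\epsilon^{-7}\log p)$ passes. Hence $\Theta(\log p)$ passes are necessary and sufficient for every fixed accuracy. For a fixed number of passes, almost the same hardness holds on matrices of polylogarithmic rank.

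## 1 Introduction

The nuclear norm and the max-norm, also called the $\gamma_2$ norm, are the two standard convex substitutes for matrix rank [SRJ04]. Let $Z\in\mathbb R^{p\times n}$ hold $n$ samples as its columns, with $n\gg p$. The max-norm regularized matrix decomposition problem separates $Z$ into a structured part $X$ and noise $E$:
$$\text{(MRMD)}\qquad \min_{X,E}\ \frac12\|Z-X-E\|_F^2+\frac{\lambda_1}{2}\|X\|_{\max}^2+\lambda_2\sum_{i=1}^n\tilde h(\boldsymbol e_i).\tag{1.1}$$
Here $\lambda_1,\lambda_2>0$. The penalty $\tilde h$ is $\|\cdot\|_1$ for sparse corruption, $\|\cdot\|_2$ for outlying samples, $\|\cdot\|_2^2$, or the constraint $\boldsymbol e=\boldsymbol 0$.

Shen, Xu and Li [SXL14] set out to solve (1.1) with memory independent of $n$. They decoupled the samples and designed a one-pass algorithm for a basis of the data. Their guarantee is convergence, on i.i.d. samples, to a stationary point of the expected loss. The max-norm term vanishes from that loss in the limit. This leaves open whether (1.1) itself can be solved in small memory.

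For the nuclear norm with $E=0$, the corresponding question is easy. The optimal value and basis are functions of $ZZ^\top$, so one pass and $p^2$ numbers give the exact answer. We show that the max-norm behaves differently. In one pass, even an almost exponential memory cannot avoid losing a factor of order $\log p$, and further passes reduce this loss only in proportion to their number.

### 1.1 Contributions

**1)** We prove that the optimal $q$-pass ratio for (1.1) is $\Theta(1+\log p/q)$. This holds for every $q$, all four penalties, and every memory budget between a fixed polynomial and $2^{p^{0.99}}$. For computing the max-norm itself, the optimal ratio is the square root of this quantity.

**2)** We give an algorithm that solves (1.1) to relative error $\epsilon$ in $O(\epsilon^{-7}\log p)$ passes, with memory independent of $n$. It needs no assumption on the rank or the distribution of the data.

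**3)** We show that low rank does not remove the obstruction. A fixed number of passes loses a factor $(\log p)^{0.99}$ already at rank $(\log p)^{O(1)}$.

### 1.2 Related Works

The method of [SXL14] descends from online dictionary learning [MBPS10] and online robust PCA [FXY13], which are analyzed under stochastic assumptions. Batch max-norm solvers [LRS+10, FLTZ16] keep a variable for each sample. Streaming methods for LP-type problems [AKZ19] use a number of passes proportional to the combinatorial dimension, which for the max-norm is polynomial in $p$.

The closest worst-case result is due to Nikolov, Tang and Ullman [NTU26]. They factor a matrix exactly as its columns arrive, within $O(\log^3p)$ of its max-norm. Their model forbids revising earlier decisions, whereas ours limits memory. They do not treat noise or repeated passes. We follow them in covering the columns by an increasing chain of positive semidefinite matrices. Streaming ellipsoids under other criteria are studied in [MMO22, WY22]. We know of no earlier trade-off between passes and approximation for the max-norm. For set cover, such a trade-off appears in [CW15].

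Several of our tools are borrowed. The algorithms use square roots of accumulated outer products as in [DHS11], exponential weights as in online load balancing [AAF+97], and importance sampling [LS10]. Our communication problem is a recursive relative of the chained index problem [CDK19]. We analyze it by round elimination [MNSW98], hiding a true instance among decoys as in [ANRW15]. Encoding an index in exponentially many geometric objects goes back at least to [AS10]. The iteration used for low rank was suggested by iterated $L_p(L_q)$ spaces [Qiu12].

### 1.3 Roadmap

Section 2 reformulates the problem and fixes the model. Section 3 presents the algorithms. Section 4 states the theorems and the steps of their proofs. Section 5 discusses matrix completion, and Section 6 concludes. Appendix A contains the full proofs.

## 2 Problem Setup

**Notation.** Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, $\log$ has base two, and $p\ge2$. The largest row norm of $L$ is $\|L\|_{2,\infty}$, and
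$$\|X\|_{\max}=\min\{\|L\|_{2,\infty}\|R\|_{2,\infty}:X=LR^\top\}.$$
For $K\succeq0$ we write $\mu(K)=\max_jK_{jj}$. We say that $K$ *covers* $\boldsymbol x$ if $\boldsymbol x\boldsymbol x^\top\preceq K$. For $K\succ0$, this means $\boldsymbol x^\top K^{-1}\boldsymbol x\le1$.

We eliminate the noise variable by defining
$$\phi(\boldsymbol v)=\frac2{\lambda_1}\min_{\boldsymbol e}\Big\{\frac12\|\boldsymbol v-\boldsymbol e\|^2+\lambda_2\tilde h(\boldsymbol e)\Big\},\qquad \ell(\boldsymbol z,K)=\min_{\boldsymbol x\boldsymbol x^\top\preceq K}\phi(\boldsymbol z-\boldsymbol x),$$
$$F(K)=\sum_{i=1}^n\ell(\boldsymbol z_i,K)+\mu(K),\qquad \mathrm{OPT}=\min_{K\succeq0}F(K).$$
Let $K^*$ be a minimizer. For a collection $U$ of columns, put $\ell_U(K)=\sum_{\boldsymbol z\in U}\ell(\boldsymbol z,K)$. We call $\ell_U(0)=\sum_{\boldsymbol z\in U}\phi(\boldsymbol z)$ the *weight* of $U$.

**Proposition 1.** *The optimal value of (1.1) is $\frac{\lambda_1}2\mathrm{OPT}$. The function $\ell(\boldsymbol z,\cdot)$ is convex, and it is nonincreasing in the semidefinite order.*

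*Proof.* As in [SXL14, Proposition 1], rescale the factors so that $\|R\|_{2,\infty}\le1$. The matrix $LL^\top$ covers exactly the vectors $L\boldsymbol r$ with $\|\boldsymbol r\|\le1$, and $\mu(LL^\top)=\|L\|_{2,\infty}^2$. So $\|X\|_{\max}^2$ is the least $\mu(K)$ over matrices $K$ covering all columns of $X$. This gives the first claim. The set of pairs $(\boldsymbol x,K)$ with $\boldsymbol x\boldsymbol x^\top\preceq K$ is convex by the Schur complement, and it is closed under increasing $K$. This gives the second. ∎

Up to the factor $2n/\lambda_1$, $F(LL^\top)$ is the empirical loss of the basis $L$ in [SXL14]. Once $L$ is known, each sample can be decomposed separately.

**Model.** A *$q$-pass algorithm with $s$ bits* reads the columns $q$ times in the same order and carries $s$ bits from one column to the next. It may perform any randomized computation at each column. Its output is computed from its final state. It has *ratio* $\alpha$ if, on every input, it outputs $K$ with $F(K)\le\alpha\,\mathrm{OPT}$ with probability at least $2/3$.

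**Challenge.** The cost $\mu(K)$ is set by the worst rows, which become known only late in the stream. By then, the columns that matter for those rows may have been forgotten. Our algorithms hedge over all rows. Our lower bound shows that the cost of hedging cannot be avoided.

## 3 Algorithm

We run one copy of the algorithm for each guess $V$ of $\mathrm{OPT}$, in parallel. A copy either rejects or returns a matrix, and we keep the answer of the smallest guess that does not reject. Replacing $\boldsymbol z$ by $\boldsymbol z/\sqrt V$ and $\phi$ by $\phi(\sqrt V\,\cdot)/V$ divides both $K$ and $F$ by $V$. We therefore describe each copy for $V=1$.

### 3.1 Update the basis

For $D,T\succ0$, let
$$\mathcal M(D,T)=D^{-1/2}\big(D^{1/2}TD^{1/2}\big)^{1/2}D^{-1/2}.$$
In the following routine, the diagonal matrix $D$ holds prices for the rows and $T$ accumulates selected columns. A row becomes more expensive whenever its diagonal entry grows. The parameter $b$ is fixed in Proposition 9.

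> **Algorithm 1: One Sweep**
>
> **Input:** $\epsilon,\eta\in(0,1]$; a budget $\Gamma^*\le32$; a bound $\rho\ge1$; a matrix $M_0\succeq\epsilon I$ with $\mu(M_0)\le4$; a probability vector $\pi$ on $[p]$.
>
> Put $\theta=\epsilon/(68p)$, $\sigma=\theta\epsilon^2/(2p\rho)$ and $D_0=\operatorname{diag}\big(\frac{\pi_j}2+\frac1{2p}\big)$.
>
> Initialize $D=D_0$, $T=M_0D_0M_0$, $\Delta=0$ and $\Gamma=0$.
>
> For each arriving column $\boldsymbol z$ that $M_0+\Delta$ does not cover:
>
> 1. *Select* $\boldsymbol z$ with probability $\min\{1,\phi(\boldsymbol z)/b\}$. Otherwise *drop* it and go to the next column.
> 2. If $\|\boldsymbol z\|^2>\rho$, halt. Otherwise store $\boldsymbol z$.
> 3. While $M_0+\Delta$ does not cover $\boldsymbol z$:
>    - Compute $G=\mathcal M(D,T+\sigma\boldsymbol z\boldsymbol z^\top)-\mathcal M(D,T)$.
>    - Set $T\leftarrow T+\sigma\boldsymbol z\boldsymbol z^\top$, $\Delta\leftarrow\Delta+G$ and $\Gamma\leftarrow\Gamma+\operatorname{Tr}(DG)$.
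>    - Set $D_{jj}\leftarrow D_{jj}(1+\eta G_{jj})$ for all $j$.
>    - If $\Gamma>\Gamma^*$, halt.
>
> If the stream ends without a halt, the sweep is *complete* and returns $\Delta$.

Both main algorithms work in rounds, and round $l$ ends with one complete sweep, whose output is $\Delta^l$. Every sweep in round $l$ uses
$$\pi_j\ \propto\ 2^{\eta(\Delta^1+\dots+\Delta^{l-1})_{jj}}.\tag{3.1}$$

### 3.2 Summarize the noisy samples

To *sample* a collection $U$, we keep each $\boldsymbol z\in U$ with probability $p_{\boldsymbol z}=\min\{1,a\phi(\boldsymbol z)\}$, using fresh independent coins. We then define
$$\hat\ell_U(K)=\sum_{\boldsymbol z\text{ kept}}\ell(\boldsymbol z,K)/p_{\boldsymbol z}.$$
Proposition 10 fixes the rate $a$ and a cap on the sample size. A copy that would exceed the cap rejects.

> **Algorithm 2: MRMD in $q$ Passes**
>
> The guesses are powers of two. Let $r=\min\{q,\lceil\log p\rceil\}$. For $l=1,\dots,r$:
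>
> 1. Sweep with $\epsilon=1$, $M_0=I$, $\eta=1/32$, $\Gamma^*=32$ and $\rho=4p$. Reject if the sweep halts.
> 2. During the same pass, sample the collection $U_l$ of dropped columns.
> 3. Choose $J_l\succeq0$ with $\mu(J_l)\le1$ and $\hat\ell_{U_l}(J_l)\le2$. Reject if there is none.
>
> Return $\frac1r\sum_l(I+\Delta^l+J_l)$.

### 3.3 Refine to the global optimum

With $\lceil\log p\rceil$ passes, Algorithm 2 yields a matrix $\bar K$ and a number $V_0$ such that
$$F(\bar K)\le V_0\le C_0\,\mathrm{OPT},\qquad C_0=266.\tag{3.2}$$
We then use the guesses $V_0(1+\epsilon)^{-j}$ that lie in $[V_0/C_0,V_0]$. After rescaling, each copy has $F(\bar K)\le C_0$. Put
$$K_0=2\bar K+2I,\qquad c_0=2C_0+2,\qquad A=K_0/\epsilon,$$
so that $\mu(K_0)\le c_0$. We assume $\epsilon\le1/(c_0+2)$. For $K\succ0$, write $\widetilde K=(K^{-1}+A^{-1})^{-1}$.

The refinement starts each sweep from a candidate solution and allows only a small budget. If the sweep halts, its stored columns become constraints on the next candidate.

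> **Algorithm 3: MRMD to Relative Error $O(\epsilon)$**
>
> Let $r=\lceil\epsilon^{-2}\log p\rceil$, $\eta=\epsilon/4$, $\Gamma^*=\epsilon$ and $\rho=c_0p$. Let $U_1$ consist of the columns not covered by $K_0$. For $l=1,\dots,r$:
>
> 1. Sample $U_l$ in one pass. Set
> $$\mathcal K=\{K\succeq\epsilon K_0:\ \mu(K)+\hat\ell_{U_l}(K)\le1+(c_0+2)\epsilon\}.$$
> 2. Reject if $\mathcal K$ is empty. Otherwise let $K$ minimize $\Psi(K)=\operatorname{Tr}\big(D_0A(K+A)^{-1}A\big)$ over $\mathcal K$. Here $D_0$ is the initial price matrix of this round.
> 3. Sweep over the columns outside $U_l$, with $M_0=(1+4\epsilon)\widetilde K$.
> 4. If the sweep halts, restrict $\mathcal K$ to the matrices that cover its stored columns, and return to step 2.
> 5. Otherwise put $K_l=K$ and $P_l=(1+4\epsilon)K_l+\Delta^l$. Let $U_{l+1}$ consist of $U_l$ and the columns not covered by $P_l$.
>
> Return $\frac1{r-1}\sum_lP_l$.

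### 3.4 Memory and Computational Cost

The state consists of the stored and sampled input columns, tagged by guess and pass, together with a few counters. With a fixed rule for ties, every matrix above is a function of this list. So is membership in the sets $U_l$ of Algorithm 3. No real numbers need to be carried, and our memory bounds are bounds on bits.

The computation consists of matrix square roots and convex programs on the retained columns. We do not analyze its numerical cost, and we have not optimized the polynomial in the memory bound.

## 4 Theoretical Analysis and Proof Sketch

### 4.1 Assumptions

**(A1)** The function $\phi$ is convex and even, vanishes exactly at $\boldsymbol 0$, and satisfies $\phi(c\boldsymbol v)\le c^2\phi(\boldsymbol v)$ for $c\ge1$.

**(A2)** If $\|\boldsymbol u\|\le\|\boldsymbol v\|$, then $\phi(\boldsymbol u)\le\sqrt p\,\phi(\boldsymbol v)$.

**(A3)** The entries of $Z$ have at most $B$ bits, and $2^{-B}\le\mathrm{OPT}\le2^B$. The case $Z=0$ is detected separately.

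All four penalties satisfy (A1), since $\tilde h(c\boldsymbol e)\le c^2\tilde h(\boldsymbol e)$. Three of them make $\phi$ radial, which gives (A2). For the $\ell_1$ penalty, (A2) follows from $\|\boldsymbol e\|\le\|\boldsymbol e\|_1\le\sqrt p\|\boldsymbol e\|$.

Assumption (A3) is used only for the upper bounds, and it hides no dependence on $n$. If $t$ is the largest absolute entry of $Z$, then
$$\min\Big\{t^2/4,\ \min_{\|\boldsymbol v\|\ge t/2}\phi(\boldsymbol v)\Big\}\le\mathrm{OPT}\le pt^2.$$

### 4.2 Main Results

**Theorem 2 (Optimal trade-off).**

1. *For every $q\ge1$, Algorithm 2 has ratio $O(1+\log p/q)$. It uses at most $q$ passes and $\mathrm{poly}(p,B)$ bits.*
2. *Let $\delta\in(0,1)$, and let $p$ be sufficiently large in terms of $\delta$. For every $q$ and every choice of $\lambda_1,\lambda_2,\tilde h$, any $q$-pass algorithm with at most $2^{p^{1-\delta}}$ bits has ratio at least*
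$$\frac{\delta\log p}{224\,q}.$$
*This holds for inputs with entries in $\{0,\pm1\}$, and also for algorithms that only estimate $\mathrm{OPT}$.*

**Theorem 3 (Global optimality).** *For every $\epsilon\in(0,1)$, ratio $1+\epsilon$ is achievable with $O(\epsilon^{-7}\log p)$ passes and $\mathrm{poly}(p,B,1/\epsilon)$ bits.*

**Theorem 4 (Low-rank inputs).** *Fix $q$ and $\delta\in(0,1)$. There are constants $c,C>0$ such that, for large $p$, every $q$-pass algorithm with at most $2^{\log^2p}$ bits has*

1. *ratio at least $(\log p)^{1-\delta}$ on inputs of rank at most $(\log p)^C$;*
2. *ratio at least $c\log p$ on inputs of rank at most $2^{(\log p)^\delta}$.*

**Remark 5.** The three theorems also hold for computing $\|Z\|_{\max}^2$. For the lower bounds, this is immediate from Propositions 12 and 13. For the upper bounds, select every uncovered column. Then $K^*$ covers all selected columns, nothing is dropped, and the algorithms are deterministic. The optimal $q$-pass ratio for the max-norm is thus $\Theta(\sqrt{1+\log p/q})$.

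**Remark 6.** The hard streams need not be exponentially long. When $\lambda_1,\lambda_2=p^{\pm O(1)}$, smaller values of $N$ in Appendix A.5 show that beating the ratio in Theorem 2(2) requires $n^{1/q}/\mathrm{poly}(p)$ bits on shorter streams. The order of the columns is adversarial, so there is no conflict with the i.i.d. analysis of [SXL14].

### 4.3 Proof Outline

**Stage I.** We first analyze a sweep, for any outcome of its coins. The key estimate bounds its spending $\Gamma$ by a distance from $M_0$ to any matrix that covers the stored columns with some room to spare.

**Proposition 7.**

1. *A sweep makes at most $\nu^*=1+128/\sigma$ updates, and $\Delta$ increases in the semidefinite order.*
2. *Suppose $K\succ0$ satisfies $\boldsymbol z^\top K^{-1}\boldsymbol z\le\beta$ for all stored columns. Then, after every update,*
$$\big(2-2\beta(1+\epsilon)-\eta\mu(K)\big)\Gamma\le\operatorname{Tr}\big(D_0(K-M_0)K^{-1}(K-M_0)\big).\tag{4.1}$$
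3. *Under rule (3.1), $\mu(\Delta^1+\dots+\Delta^r)\le\eta^{-1}\log p+3r\Gamma^*$.*

**Stage II.** Next we handle noise. Selection is rare enough to miss all substantially corrupted columns. It is also frequent enough that the dropped columns have polynomial weight, however large $n$ is.

**Lemma 8.** *Let $\epsilon\in(0,1]$ and $\mu(K)\le c$. If $(1+\epsilon)K+2\epsilon I$ does not cover $\boldsymbol z$, then*
$$\phi(\boldsymbol z)\le\sqrt p\,\big(1+\sqrt{cp}/\epsilon\big)^2\,\ell(\boldsymbol z,K).$$

**Proposition 9.** *For $\zeta\in(0,1)$, there are $b,\Phi_0=\mathrm{poly}(p,\rho,1/\epsilon,1/\zeta)$ such that a sweep has both of the following properties with probability at least $1-2\zeta$.*

1. *The dropped columns have weight at most $\Phi_0$.*
2. *If $\mathrm{OPT}\le1$, then $(1+\epsilon)K^*+2\epsilon I$ covers every selected column.*

**Proposition 10.** *Let $\Phi\ge1$. Suppose $U$ has weight at most $\Phi$, and $\|\boldsymbol z\|^2\ge\epsilon$ on $U$. There is a rate $a=\mathrm{poly}(p,\Phi,1/\epsilon,1/\zeta)$ such that, with probability at least $1-\zeta$, at most $2a\Phi/\zeta$ columns are kept and*
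$$|\hat\ell_U(K)-\ell_U(K)|\le\epsilon\quad\text{for all }K\succeq0\text{ with }\mu(K)\le2.$$

**Stage III.** The first two stages give Theorem 2(1). For Theorem 3, we use (4.1) in the opposite direction. A halted sweep forces the next candidate to be far from the current one, which increases $\Psi$ by an amount independent of the dimension.

**Proposition 11.** *Each round of Algorithm 3 makes at most $1+4c_0\epsilon^{-5}$ sweeps.*

**Stage IV.** For the lower bounds we introduce a game with $\kappa$ players and an integer $N\ge2$. An instance of level $r$ has a hidden bit $\tau$, a *true address* in $[N]^{r\kappa}$, and an input $X_i$ for each player $i$.

At level $0$, the bit $\tau$ is uniform, the address is empty, and every $X_i$ equals $\tau$.

At level $r\ge1$, draw an inner instance $(\tau,v',X'_1,\dots,X'_\kappa)$ of level $r-1$, and an independent uniform $a\in[N]^\kappa$. The true address is $(a,v')$. Put $Y_i^*=(a_{>i},X_i')$. Player $i$ receives
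$$X_i=(a_{<i},Y_{i,1},\dots,Y_{i,N}).$$
Here $Y_{i,a_i}=Y_i^*$. The other entries are *decoys*, drawn from the law of $Y_i^*$ independently of each other and of everything else.

In each round, players $1,\dots,\kappa$ in turn write $s$ bits on a blackboard. The output is a function of the blackboard and the public coins.

**Proposition 12.** *A protocol with $r$ rounds outputs the hidden bit of a level-$r$ instance with probability at most $\frac12+r\kappa\sqrt{s/N}$.*

**Final Stage.** Finally, we turn the game into a matrix. When $\tau=1$, the columns at the true address form a Hadamard block. When $\tau=0$, different players load different rows, and the total load on each row is a geometric series.

**Proposition 13.** *Let $q,h\ge1$, let $k\ge2$ be a power of two, and put $\kappa=k^h$. Let $m$ be the least power of two exceeding $16q\kappa2^{kh}\ln N$. Without communicating, the players can convert a level-$q$ instance into consecutive column blocks of a $\{0,\pm1\}$ matrix $Z$ with the following properties.*

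1. *$Z$ has $m\kappa N^q$ columns, at most $m\kappa4^{q\kappa}$ rows, and rank at most $m\kappa2^{qkh}$. Also $\|Z\|_{\max}^2\le m\kappa$.*
2. *If $\tau=1$, then $Z$ has a Hadamard submatrix of order $m\kappa$.*
3. *If $\tau=0$, then $\|Z\|_{\max}^2\le7^hm$.*

The case $h=1$ gives Theorem 2(2). Larger $h$ gives Theorem 4.

## 5 Connection to Matrix Completion

The completion problem considered in [SXL14] is
$$\min_X\ \frac12\|\mathcal P_\Omega(Z-X)\|_F^2+\frac\lambda2\|X\|_{\max}^2,$$
where $\mathcal P_\Omega$ retains the observed entries. When all entries are observed, this is (1.1) with $E=0$. Theorems 2(2) and 4 therefore apply to every streaming solver for completion. In particular, a constant ratio with polynomial memory requires $\Omega(\log p)$ passes. Our algorithms use whole columns, and we do not claim a matching upper bound for general $\Omega$.

## 6 Conclusion

Max-norm regularized decomposition can be solved to any fixed accuracy with memory independent of the sample size, and doing so takes $\Theta(\log p)$ passes. With $q$ passes, the best ratio is $\Theta(1+\log p/q)$. Raising the memory from polynomial to almost exponential changes this by only a constant factor. The optimal dependence on $\epsilon$ and the smallest sufficient polynomial memory remain open.

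## A Proof Details

### A.1 Proof for Stage I

The matrix $\mathcal M(D,T)$ is the geometric mean of $D^{-1}$ and $T$. The geometric mean of positive definite matrices is nondecreasing in each argument [Bha07, Chapter 4]. Hence $\mathcal M$ is nondecreasing in $T$ and nonincreasing in $D$. Also $\mathcal M(D,cT)=\sqrt c\,\mathcal M(D,T)$.

The matrix $M=\mathcal M(D,T)$ is the unique positive definite solution of $MDM=T$. Put $g(D,T)=\operatorname{Tr}(DM)$. For $K\succ0$, expanding the right side below gives
$$\operatorname{Tr}(DK)+\operatorname{Tr}(TK^{-1})-2g(D,T)=\operatorname{Tr}\big(D(K-M)K^{-1}(K-M)\big).\tag{A.1}$$
Therefore
$$2g(D,T)=\min_{K\succ0}\big\{\operatorname{Tr}(DK)+\operatorname{Tr}(TK^{-1})\big\},\tag{A.2}$$
with the minimum attained at $M$. In particular, $g$ is nondecreasing in $D$.

**Proof of Proposition 7.**

**Step 1: invariants.** Monotonicity in $T$ gives $G\succeq0$, so $\Delta$ and $D$ increase. Write $M=\mathcal M(D,T)$, which initially equals $M_0$. An update adds $G$ to $M$ through $T$, and raising $D$ can then only decrease $M$. Together with the update rules, this gives
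$$M\preceq M_0+\Delta,\qquad \operatorname{Tr}(D-D_0)=\eta\Gamma,\qquad \operatorname{Tr}(D_0\Delta)\le\Gamma.$$

Let $T_0=M_0D_0M_0$. We have $T\succeq T_0\succeq\frac{\epsilon^2}{2p}I$ and $\|\boldsymbol z\|^2\le\rho$. Hence $\sigma\boldsymbol z\boldsymbol z^\top\preceq\theta T$, and so $G\preceq\theta M$. Before any update $\Gamma\le32$, so $M_{jj}\le4+2p\Gamma\le68p$. It follows that $0\le G_{jj}\le1$.

**Step 2: the number of updates.** Let $T'=T+\sigma\boldsymbol z\boldsymbol z^\top$. The matrix $M+G$ is optimal in (A.2) for $T'$ and feasible for $T$. Thus
$$\operatorname{Tr}(DG)=g(D,T')-g(D,T)\ge\frac\sigma2\boldsymbol z^\top(M+G)^{-1}\boldsymbol z\ge\frac{\sigma}{2(1+\epsilon)}.$$
The last step uses $M+G\preceq(1+\epsilon)(M_0+\Delta)$ and the fact that $M_0+\Delta$ does not cover $\boldsymbol z$. After $\nu$ updates we therefore have
$$\nu\sigma\le2(1+\epsilon)\Gamma.\tag{A.3}$$
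Since $\Gamma\le32$ before the last update, the first claim follows.

**Step 3: comparison with $K$.** Each update raises $g$ by at least $\operatorname{Tr}(DG)$. Using (A.2),
$$\begin{aligned}2g(D_0,T_0)+2\Gamma&\le\operatorname{Tr}(DK)+\operatorname{Tr}(TK^{-1})\\&\le\operatorname{Tr}(D_0K)+\eta\Gamma\mu(K)+\operatorname{Tr}(T_0K^{-1})+\nu\sigma\beta.\end{aligned}$$
Now (A.1) at $(D_0,T_0)$ and (A.3) give (4.1).

**Step 4: several rounds.** Since $1+x\ge2^x$ on $[0,1]$, we have $D_{jj}\ge(D_0)_{jj}2^{\eta\Delta_{jj}}$. As $\pi_j\le2(D_0)_{jj}$, a complete sweep satisfies
$$\sum_j\pi_j\big(2^{\eta\Delta_{jj}}-1\big)\le2\operatorname{Tr}(D-D_0)\le2\eta\Gamma^*.$$
Rule (3.1) then gives
$$\sum_j2^{\eta(\Delta^1+\dots+\Delta^r)_{jj}}\le p(1+2\eta\Gamma^*)^r.$$
Taking logarithms and using $\log(1+2x)\le3x$ proves the third claim. ∎

### A.2 Proof for Stage II

Assumptions (A1) and (A2) imply
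$$\|\boldsymbol u\|\le t\|\boldsymbol v\|\ \Longrightarrow\ \phi(\boldsymbol u)\le\sqrt p\,\max\{t,t^2\}\,\phi(\boldsymbol v).\tag{A.4}$$
By (A1), we also have $\phi(\boldsymbol u+\boldsymbol v)\le\phi(\boldsymbol u)/t+\phi(\boldsymbol v)/(1-t)$ for $0<t<1$. Optimizing over $t$ shows that $\sqrt\phi$ is subadditive.

**Proof of Lemma 8.** Write $\boldsymbol z=\boldsymbol x+\boldsymbol v$, where $K$ covers $\boldsymbol x$ and $\phi(\boldsymbol v)=\ell(\boldsymbol z,K)$. If $\|\boldsymbol v\|\le\epsilon$, then
$$\boldsymbol z\boldsymbol z^\top\preceq(1+\epsilon)\boldsymbol x\boldsymbol x^\top+(1+1/\epsilon)\boldsymbol v\boldsymbol v^\top\preceq(1+\epsilon)K+2\epsilon I,$$
contrary to the hypothesis. So $\|\boldsymbol v\|>\epsilon$. Since $\|\boldsymbol x\|^2\le\operatorname{Tr}K\le cp$, we get $\|\boldsymbol z\|\le(1+\sqrt{cp}/\epsilon)\|\boldsymbol v\|$. Now apply (A.4). ∎

**Proof of Proposition 9.** Take $b=\sqrt p(1+\sqrt p/\epsilon)^2/\zeta$. Suppose $\mathrm{OPT}\le1$. By Lemma 8, the columns not covered by $(1+\epsilon)K^*+2\epsilon I$ have weight at most $\zeta b$. The probability that any of them is selected is at most $\zeta$.

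For any value of $\mathrm{OPT}$, each selection causes an update or a halt. So there are at most $\nu^*+1$ selections. The expected sum of the selection probabilities used in the sweep equals the expected number of selections. A dropped column had selection probability exactly $\phi(\boldsymbol z)/b$. Hence the expected dropped weight is at most $b(\nu^*+1)$. Apply Markov's inequality with $\Phi_0=b(\nu^*+1)/\zeta$. ∎

**Proof of Proposition 10.** Fix $K$. Since $0\le\ell(\boldsymbol z,K)\le\phi(\boldsymbol z)$, the nonconstant summands of $\hat\ell_U(K)$ lie in $[0,1/a]$ and have total variance at most $\Phi/a$. Bernstein's inequality gives
$$\Pr\big[|\hat\ell_U(K)-\ell_U(K)|>\epsilon/2\big]\le2\exp\big(-a\epsilon^2/(10\Phi)\big).$$

Every $K$ with $\mu(K)\le2$ equals $LL^\top$ for some $L\in\mathbb R^{p\times p}$ with $\|L\|_F\le\sqrt{2p}$. Put $t=\epsilon/(12\Phi)$ and $\xi=t^2\sqrt{\epsilon/p}$. Take a $\xi$-net of this ball with at most $(1+2\sqrt{2p}/\xi)^{p^2}$ points, and add the point $0$. For a polynomial rate $a$, with probability at least $1-\zeta/2$ the error is at most $\epsilon/2$ at all net points. In particular, $\hat\ell_U(0)\le2\Phi$.

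Suppose $\|L-L'\|_F\le\xi$, $\|\boldsymbol r\|\le1$ and $\boldsymbol z\in U$. By (A.4), $\phi((L-L')\boldsymbol r)\le t^2\phi(\boldsymbol z)$. By subadditivity, the square roots of $\ell(\boldsymbol z,LL^\top)$ and $\ell(\boldsymbol z,L'L'^\top)$ differ by at most $t\sqrt{\phi(\boldsymbol z)}$. The losses themselves therefore differ by at most $2t\phi(\boldsymbol z)$. Passing from the net to the whole ball adds an error of at most $2t(\Phi+2\Phi)=\epsilon/2$.

The expected sample size is at most $a\Phi$, so the cap is exceeded with probability at most $\zeta/2$. ∎

### A.3 Proof for Stage III

**Proof of Proposition 11.** Every $K\in\mathcal K$ has $\mu(K)\le2$ and $K\succeq\epsilon^2A$. Hence
$$\epsilon I\preceq\frac{\epsilon^2}2A\preceq\widetilde K\preceq K,\tag{A.5}$$
and $M_0$ is a valid input to Algorithm 1. The swept columns are covered by $K_0$, so they satisfy $\|\boldsymbol z\|^2\le c_0p$. A halt can therefore occur only through $\Gamma>\epsilon$.

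Suppose the sweep started from $K$ halts, and let $K'$ be the next candidate. Each stored column is covered by both $K'$ and $K_0$, so $\boldsymbol z^\top(\widetilde{K'})^{-1}\boldsymbol z\le1+\epsilon$. Apply (4.1) to $(1+4\epsilon)\widetilde{K'}$, with $\beta=(1+\epsilon)/(1+4\epsilon)$. As $\epsilon\le1/5$, we have $\beta(1+\epsilon)\le1-\epsilon$. The term involving $\eta$ is at most $\epsilon$. The coefficient of $\Gamma$ is thus at least $\epsilon$. With $Y=\widetilde{K'}-\widetilde K$, (4.1) and (A.5) give
$$\epsilon^2<(1+4\epsilon)\operatorname{Tr}\big(D_0Y(\widetilde{K'})^{-1}Y\big)\le4\epsilon^{-2}\operatorname{Tr}(D_0YA^{-1}Y).\tag{A.6}$$

Put $S=K+A$, $S'=K'+A$ and $W=S'^{-1}-S^{-1}$. Since $\widetilde K=A-AS^{-1}A$, we have $Y=-AWA$. Direct expansion gives
$$W+S^{-1}(S'-S)S^{-1}=WS'W\succeq WAW.$$
Multiply on both sides by $A$ and take the trace against $D_0$. This yields
$$\Psi(K')-\Psi(K)-\langle\nabla\Psi(K),K'-K\rangle\ge\operatorname{Tr}(D_0YA^{-1}Y).$$
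The inner product is nonnegative, because $K$ minimizes $\Psi$ on a convex set containing $K'$. By (A.6), $\Psi(K')-\Psi(K)>\epsilon^4/4$. Since $0\le\Psi\le\operatorname{Tr}(D_0A)\le c_0/\epsilon$, the claim follows. ∎

The total number of sweeps and samples, over all guesses, is now bounded by a polynomial in $\log p$, $B$ and $1/\epsilon$ that does not depend on $\zeta$. Let $1/\zeta$ be $100$ times this bound. We check below that every sampled collection has polynomial weight. No member of such a collection is covered by $\epsilon I$, which gives the norm condition in Proposition 10.

A union bound then shows that, with probability at least $0.9$, the conclusions of Propositions 9 and 10 hold throughout. We work on this event. The memory bounds follow from Proposition 7(1), the sample caps and Section 3.4.

**Proof of Theorem 2(1).** Each $U_l$ has weight at most $\Phi_0$. Consider a copy that returns a matrix $K$. In round $l$, the matrix $I+\Delta^l$ covers all columns outside $U_l$, and $\ell_{U_l}(J_l)\le3$. So $I+\Delta^l+J_l$ has total loss at most $3$. Convexity and Proposition 7(3) give
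$$F(K)\le3+2+96+\frac{32\log p}r=101+\frac{32\log p}r.\tag{A.7}$$

Now suppose $\mathrm{OPT}\le1$. All selected columns are covered by $2K^*+2I$, whose trace is at most $4p$. So the norm test never causes a halt. Apply (4.1) with $K=8K^*+8I$ and $\beta=1/4$. Since $\mu(K)\le16$,
$$\Gamma/2\le\operatorname{Tr}(D_0K)+\operatorname{Tr}(D_0K^{-1})-2<16.$$
Hence every sweep is complete. The choice $J_l=K^*$ is feasible, so this copy does not reject.

In the original scale, the smallest accepted guess $V$ is therefore at most $2\,\mathrm{OPT}$, and (A.7) proves the claim. For $r=\lceil\log p\rceil$, taking $V_0=133V$ gives (3.2). ∎

**Proof of Theorem 3.** By Lemma 8 with $\epsilon=1$ and $K=\bar K$, the collection $U_1$ has polynomial weight. We have $P_l\succeq M_0+\Delta^l$. So every column of $U_{l+1}\setminus U_l$ was dropped by the complete sweep of round $l$. Each round thus adds weight at most $\Phi_0$.

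Suppose $\mathrm{OPT}\le1$, and let $K^\dagger=(1+\epsilon)K^*+\epsilon K_0$. This matrix covers every selected column, by Proposition 9. It also satisfies $\mu(K^\dagger)\le2$ and
$$\mu(K^\dagger)+\hat\ell_{U_l}(K^\dagger)\le(1+\epsilon)\mathrm{OPT}+c_0\epsilon+\epsilon.$$
So $K^\dagger$ always lies in $\mathcal K$, and the copy does not reject. In the original scale, the smallest accepted guess is at most $(1+\epsilon)\mathrm{OPT}$.

Now consider any copy that returns a matrix $K$, and fix a column $\boldsymbol z$. There is at most one round with $\boldsymbol z\in U_{l+1}\setminus U_l$. Omit that round, or an arbitrary round if there is none. In each remaining round, either $P_l$ covers $\boldsymbol z$, or $\boldsymbol z\in U_l$. The output $K$ dominates the average of the remaining matrices $P_l$, and $P_l\succeq K_l$. By Proposition 1,
$$\ell(\boldsymbol z,K)\le\frac1{r-1}\sum_{l:\,\boldsymbol z\in U_l}\ell(\boldsymbol z,K_l).$$
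Sum over the columns and apply Proposition 7(3):
$$\begin{aligned}(r-1)F(K)&\le\sum_l\big[\ell_{U_l}(K_l)+(1+4\epsilon)\mu(K_l)\big]+\frac{4\log p}\epsilon+3r\epsilon\\&\le r\big[(1+4\epsilon)\big(1+(c_0+3)\epsilon\big)+7\epsilon\big].\end{aligned}$$
Thus $F(K)\le1+O(\epsilon)$. By Proposition 11, the number of passes is $O(r\epsilon^{-5})=O(\epsilon^{-7}\log p)$. Dividing $\epsilon$ by an absolute constant completes the proof. ∎

### A.4 Proof for Stage IV

**Proof of Proposition 12.** We use induction on $r$. For $r=0$, the output is independent of $\tau$. Let $r\ge1$. By averaging over the coins, we may assume that the protocol is deterministic.

**Step 1: one message.** The first message $\Pi_i$ of player $i$ is a function of $\Pi_{<i}$, $a_{<i}$ and $Y_{i,1},\dots,Y_{i,N}$. Fix $\Pi_{<i}$ and $a_{<i}$. Let $\mathsf Q_i$ be the law of the message when all $N$ entries are drawn independently from the law of $Y_i^*$. Let $\mathsf P_i^{j,y}$ be its law when the $j$th entry is instead fixed to $y$.

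Independence of the entries gives $\sum_jI(\Pi_i;Y_{i,j})\le H(\Pi_i)\le s$ bits. By the inequalities of Pinsker and Jensen,
$$\mathbb E_{j,y}\ d_{\rm TV}(\mathsf P_i^{j,y},\mathsf Q_i)\le\sqrt{s/N},\tag{A.8}$$
where $j$ is uniform and $y$ independently has the law of $Y_i^*$.

**Step 2: the first round.** For $e=0,\dots,\kappa$, define experiment $e$ as follows. Draw $a$ and the inner instance. Then draw $\Pi_1,\dots,\Pi_\kappa$ in order, using $\mathsf Q_i$ for $i\le e$ and $\mathsf P_i^{a_i,Y_i^*}$ for $i>e$. Experiment $0$ has the true joint law, because different players have independent decoys.

In experiments $i-1$ and $i$, the pair $(\Pi_{<i},a_{<i})$ is independent of $(a_i,Y_i^*)$. The latter pair has the law of $(j,y)$ in (A.8). The two experiments use the same rules for all later messages, so their distance is at most $\sqrt{s/N}$. Hence experiments $0$ and $\kappa$ have distance at most $\kappa\sqrt{s/N}$. In experiment $\kappa$, the pair $(a,\Pi)$ is independent of the inner instance.

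**Step 3: eliminating the round.** Given an instance of level $r-1$, the players draw $(a,\Pi)$ with public coins as in experiment $\kappa$. Player $i$ sets $Y_{i,a_i}=(a_{>i},X'_i)$. The player then draws the decoys privately, conditioned on the first message being $\Pi_i$. If this event has probability zero, the decoys are chosen arbitrarily.

In the true distribution, once $a$ and the inner instance are fixed, a given transcript imposes a separate condition on each player's decoys. The private draws therefore have the correct joint conditional law. The players now run rounds $2,\dots,r$. This is a protocol with $r-1$ rounds, and its success probability is smaller than the original one by at most $\kappa\sqrt{s/N}$. ∎

### A.5 Finalizing the Proof

**Proof of Proposition 13.**

**Step 1: lists of addresses.** An input of level $r$ determines a list of $N^r$ addresses, each marked with a bit. At level $0$, the list is the empty address marked with $X_i$. At level $r$, an entry $Y_{i,j}=(c,X'')$ contributes the address $(a_{<i},j,c,u)$ for every $u$ in the list of $X''$, with the same mark.

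Let $v^*$ be the true address. By induction on the level, the list of player $i$ has two properties:

- It contains $v^*$, marked with $\tau$.
- Each of its other addresses first differs from $v^*$ at a position of the form $(l-1)\kappa+i$.

**Step 2: the columns.** Identify the players, from left to right, with the leaves of a complete $k$-ary tree of height $h$. Let $\mathcal A(i)$ be the set of the $h$ internal vertices above leaf $i$. For an internal vertex $w$, let $\mathrm{last}(w,j)$ be the largest leaf in the subtree of its $j$th child.

For each $x\in[m]$, internal vertex $w$ and address $v\in[N]^{q\kappa}$, we define a string $\xi_{x,w}(v)\in\{0,1\}^{qk}$. For $l\in[q]$ and $j\in[k]$, its bit number $(l-1)k+j$ is a uniformly random function of the first
$$(l-1)\kappa+\mathrm{last}(w,j)$$
symbols of $v$. These functions are independent for different $(x,w,l,j)$. Step 4 fixes them once for all inputs.

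The rows are triples $(x,y,\omega)$. Here $x\in[m]$, $y\in[\kappa]$, and $\omega$ assigns a string $\omega_w\in\{0,1\}^{qk}$ to each internal vertex. There are at most $2\kappa/k$ internal vertices, and hence at most $m\kappa4^{q\kappa}$ rows.

Let $\mathsf H_m$ and $\mathsf H_\kappa$ be Hadamard matrices with entries $\pm1$. For an assignment $\psi$ of strings to $\mathcal A(i)$, define a vector $\boldsymbol u_{x,i,\psi}$. It equals $\mathsf H_\kappa(y,i)$ on each row $(x,y,\omega)$ for which $\omega$ extends $\psi$, and it is zero on all other rows. For $x'\in[m]$, put
$$\boldsymbol z_{i,v,x'}=\sum_{x=1}^m\mathsf H_m(x,x')\,\boldsymbol u_{x,i,\psi_{x,i}(v)},\qquad \psi_{x,i}(v)=\big(\xi_{x,w}(v)\big)_{w\in\mathcal A(i)}.\tag{A.9}$$
Player $i$ supplies these $m$ columns for each listed address marked $1$, and $m$ zero columns for each address marked $0$.

The summands in (A.9) have disjoint supports, so the entries lie in $\{0,\pm1\}$. There are $m\kappa2^{qkh}$ vectors $\boldsymbol u$, which bounds the rank. Each row meets exactly $\kappa$ of these vectors, and each nonzero column is a signed sum of $m$ of them. Hence $\|Z\|_{\max}^2\le m\kappa$, and the first claim holds.

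If $\tau=1$, all the columns $\boldsymbol z_{i,v^*,x'}$ are present. On the rows $(x,y,(\xi_{x,w}(v^*))_w)$ they form $\mathsf H_m\otimes\mathsf H_\kappa$. This is the second claim.

**Step 3: a rescaled basis.** We now rescale the vectors $\boldsymbol u$ using knowledge of $v^*$. For $w\in\mathcal A(i)$, let $j_w$ be the index of the child of $w$ that leads to $i$. Let $t_w$ be the length of the longest common prefix of $\psi_w$ and $\xi_{x,w}(v^*)$. Define
$$c(x,i,\psi)=\prod_{w\in\mathcal A(i)}2^{-((t_w-j_w+1)\bmod k)/2},$$
with residues taken in $\{0,\dots,k-1\}$. Let $L$ have the columns $\sqrt{c(x,i,\psi)}\,\boldsymbol u_{x,i,\psi}$.

The squared norm of row $(x,y,\omega)$ of $L$ is $\sum_ic(x,i,\omega|_{\mathcal A(i)})$. In this sum, $t_w$ depends on $w$ but not on $i$. At each vertex, the factors of the $k$ children therefore add up to $\sum_{t=0}^{k-1}2^{-t/2}<3.5$. Summing from the leaves to the root gives
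$$\|L\|_{2,\infty}^2\le3.5^h.\tag{A.10}$$

**Step 4: the coefficients.** By (A.9), $\boldsymbol z_{i,v,x'}=L\boldsymbol r$ for a vector $\boldsymbol r$ with
$$\|\boldsymbol r\|^2=\sum_{x=1}^m\frac1{c(x,i,\psi_{x,i}(v))}.\tag{A.11}$$
Suppose $v$ first differs from $v^*$ at position $(l-1)\kappa+i$. Fix $x$ and $w\in\mathcal A(i)$.

The first $(l-1)k+j_w-1$ bits of $\xi_{x,w}(v)$ and $\xi_{x,w}(v^*)$ agree, since they are computed from equal prefixes. All later bits are computed from unequal prefixes, so they agree independently with probability $1/2$. Hence
$$t_w=(l-1)k+j_w-1+e_{x,w},$$
where the variables $e_{x,w}$ are independent. Each is stochastically dominated by a variable that takes the value $t\ge0$ with probability $2^{-t-1}$.

The summands of (A.11) equal $\prod_w2^{(e_{x,w}\bmod k)/2}$. They are independent, lie in $[1,2^{kh/2}]$, and have mean at most
$$\Big(\sum_{t\ge0}2^{-t-1}2^{t/2}\Big)^h<1.71^h\le2^h-\frac14.$$
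By Hoeffding's inequality, (A.11) exceeds $2^hm$ with probability at most
$$\exp\big(-m/(8\cdot2^{kh})\big)<N^{-2q\kappa}.$$

There are fewer than $N^{2q\kappa}$ ordered pairs of distinct addresses, and each pair determines $i$. We can therefore fix the random functions so that $\|\boldsymbol r\|^2\le2^hm$ for all pairs. If $\tau=0$, Step 1 shows that this bound applies to every nonzero column. With (A.10), it gives $\|Z\|_{\max}^2\le7^hm$. ∎

**Lemma 14.** *Take the parameters of Proposition 13, and let $p\ge m\kappa4^{q\kappa}$. A $q$-pass algorithm with ratio $\alpha<\frac14(k/7)^h$ on $\{0,\pm1\}$ inputs of rank at most $m\kappa2^{qkh}$ needs $s\ge N/(6q\kappa)^2$ bits. The same holds for an algorithm that outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$.*

*Proof.* Put $t=m\kappa$ and $\phi_0=\min_{\|\boldsymbol v\|\ge1/2}\phi(\boldsymbol v)$, which is positive by (A1). Pad the matrix of Proposition 13 with zero rows, and repeat every column $\lfloor\kappa t/\phi_0\rfloor+1$ times. Neither operation changes the rank or the max-norm. A matrix that covers all columns has zero loss, so $\mathrm{OPT}\le\|Z\|_{\max}^2$.

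If $\tau=0$, a correct output $K$ has $\mu(K)\le\alpha\,\mathrm{OPT}\le\alpha7^hm<t/4$.

If $\tau=1$, a correct output has $F(K)\le\alpha t\le\kappa t$. Because of the repetitions, each column is then within distance $1/2$ of a vector covered by $K$. Let $\mathsf H$ be the Hadamard block, and let $X$ be the corresponding block of these approximations. We have $\|X\|_{\max}^2\le\mu(K)$, so the nuclear norm of $X$ is at most $t\sqrt{\mu(K)}$. The spectral norm of $\mathsf H$ is $\sqrt t$. Therefore
$$\frac{t^2}2\le t^2-\frac{t\sqrt t}2\le\langle\mathsf H,X\rangle\le t^{3/2}\sqrt{\mu(K)},$$
which gives $\mu(K)\ge t/4$. The same argument applied to $K^*$ gives $\mathrm{OPT}\ge t/4$.

Comparing $\mu(K)$, or the estimate of $\mathrm{OPT}$, with $t/4$ thus reveals $\tau$. The players simulate $q$ passes in $q$ rounds by writing the memory state on the blackboard. Proposition 12 gives $\frac23\le\frac12+q\kappa\sqrt{s/N}$, which is the claim. ∎

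**Proof of Theorem 2(2).** Every ratio is at least $1$, so assume $\delta\log p>224q$. Take $h=1$ and $N=\lceil2^{2p^{1-\delta}}\rceil$. Let $k$ be the largest power of two with $qk\le\frac\delta4\log p$. Then $k>\delta\log p/(8q)$, and
$$mk4^{qk}\le32qk^2\,2^{3qk}\ln N=O\big(p^{1-\delta/4}\log^2p\big).$$
This is at most $p$ for large $p$. Also $N/(6qk)^2>2^{p^{1-\delta}}$ for large $p$. Lemma 14 forces $\alpha\ge k/28\ge\delta\log p/(224q)$. ∎

The same construction works for every smaller $N\ge2$. Its stream has length at most $\mathrm{poly}(p)N^q$ when $1/\phi_0\le\mathrm{poly}(p)$, which proves Remark 6.

**Proof of Theorem 4.** Take $N=\lceil2^{2\log^2p}\rceil$, and impose $4q\kappa\le\log p$. Then $4^{q\kappa}\le\sqrt p$, and $N/(6q\kappa)^2>2^{\log^2p}$ for large $p$. Implied constants below depend on $q$ and $\delta$.

For the first claim, fix a power of two $k$ with $k^{\delta/2}\ge7$, and take $h$ as large as the constraint allows. Then $\kappa=\Theta(\log p)$. Both $m$ and $2^{qkh}=\kappa^{qk/\log k}$ are polylogarithmic in $p$, and so is the rank. Lemma 14 applies for large $p$ and gives
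$$\alpha\ge\tfrac14\kappa^{1-\delta/2}\ge(\log p)^{1-\delta}.$$

For the second claim, fix $h=\lceil2/\delta\rceil$, and take the largest allowed power of two $k$. Again $\kappa=\Theta(\log p)$, and now $k\le(\log p)^{\delta/2}$. The rank bound $m\kappa2^{qkh}$ is $2^{O((\log p)^{\delta/2})}$, which is at most $\min\{2^{(\log p)^\delta},\sqrt p\}$ for large $p$. Lemma 14 gives $\alpha\ge\kappa/(4\cdot7^h)=\Omega(\log p)$. ∎
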